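# Federated Control in Markov Decision Processes with Boundary-Sized Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits agents must exchange to solve a discounted Markov Decision Process when each of them knows only its own region of the state space. Known protocols for stochastic dynamics pay either a factor of the effective horizon $H=1/(1-\gamma)$ or the square of the number of shared variables. We show that neither is necessary. Let $n_k$ be the number of states on the boundary of the $k$-th region, let $D=\sum_k n_k$, and let $\Lambda=\ln(8DH/\varepsilon)$. There is a randomized protocol in which every agent $k$ sends and receives $n_k\Lambda^2(D\Lambda)^{o(1)}$ bits and obtains the optimal Q function on its region to accuracy $\varepsilon$. The bound does not depend on the number of interior states, the number of actions, or the leakage probabilities. A lower bound shows that it is optimal for every agent up to the factor $\Lambda^2(D\Lambda)^{o(1)}$. With generative models, the same communication is attained with $\tilde O(|\mathcal S_k||\mathcal A|H^3/\varepsilon^2)$ samples for agent $k$. The result is information-theoretic and makes no claim about running time.

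## 1 Introduction

A large control system is often operated by many parties, each of which observes one part of it. Jin, Peng, Zhang and Zhang [1] model this as *federated control*. There are $N$ agents, the $k$-th agent has access to a region $\mathcal S_k$ of a Markov Decision Process (MDP), and the agents seek the optimal Q function with the help of a server. Their protocol, FedQ, alternates between solving local MDPs and exchanging values. It takes $\tilde O(1+p_{\max}H)$ rounds, where $p_{\max}$ is the largest probability of leaking out of a region in one step. This leaves open how much communication the coupling between regions actually requires.

An agent must learn the values of the states into which its region leaks. It must also reveal the values of the states through which its region is entered. Call these $n_k$ states its *boundary*. Even when FedQ is restricted to boundary values, its bound charges for retransmitting them in every round, which gives $\tilde O(n_k(1+p_{\max}H))$ bits. A horizon factor also appears when all agents see the whole state space. There Salgia and Chi [2] use $\tilde O(|\mathcal S||\mathcal A|H)$ bits per agent and prove this optimal within a class of Q-learning algorithms.

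Convex optimization avoids the horizon factor at a quadratic price. An MDP can be reduced to its boundary states [3, 4], and the reduced problem is a linear program. Cutting-plane methods need few cuts [5, 6], but each cut is a dense transition row. For sums of convex functions of $n_k$ variables each, Ghadiri et al. [7] obtain $\tilde O(\sum_k n_k^2)$ bits in the blackboard model, where downloads are free. Blikstad et al. [8] obtain a nearly linear two-party bound for *deterministic* MDPs, where a cut is a single edge. That argument does not cover stochastic transitions, and it has every party read every cut.

We prove that all agents can simultaneously get by with about as many bits as their own boundary values occupy. For example, cut a grid world with nearest-neighbour moves into $N$ square tiles, and let $H/\varepsilon$ be polynomial in $|\mathcal S|$. Then each agent needs $\sqrt{|\mathcal S|/N}\cdot|\mathcal S|^{o(1)}$ bits in total.

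The proof has two parts. The first is an inequality for finite Markov chains. It says that along any policy, transition rows can be replaced by sparse random rows whose total error is controlled by the total drift. The second is a cutting-plane method that tolerates such random cuts and has no common query point. Each link between an agent and the server keeps its own posterior belief. The server corrects that belief only when it is wrong in a sparse direction, and each message is paid for by a potential that involves only the $n_k$ values on that link.

Several ideas are borrowed. Bounding dimension through entropy increments follows work on harmonic functions [9], and the sampling step is Maurey's empirical method. The trimming step is a variant of the outlier removal of Dunagan and Vempala [10]. The potential combines entropy-efficient decompositions of measures [11] with chaining of mutual information [12]. The corrections resemble agreement protocols [13], and the passage from priors to worst-case inputs is Yao's principle [14].

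In summary, the contributions are as follows.

- We prove a sparsification inequality for transition rows whose loss is subpolynomial and does not grow with the time the chain takes to terminate (Lemma 5.1).
- We give a protocol, **FedB**, in which agent $k$ sends and receives $n_k\Lambda^2(D\Lambda)^{o(1)}$ bits (Theorem 5.1). A lower bound shows that this is almost optimal for each agent (Theorem 5.2).
- We attain the same communication with $\tilde O(|\mathcal S_k||\mathcal A|H^3/\varepsilon^2)$ samples per agent (Theorem 5.3).

## 2 Preliminaries

This section fixes notation and states the published results that we use.

### 2.1 Classical control in Markov Decision Processes

An MDP $\langle\mathcal S,\mathcal A,\mathcal R,\mathcal P,\gamma\rangle$ has finite state and action spaces, rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. Its optimal Q function and value function satisfy
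$$Q^\star(s,a)=\mathcal R(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V^\star(s'),\qquad V^\star(s)=\max_aQ^\star(s,a).$$
Throughout, $H=1/(1-\gamma)$ and $\varepsilon,\delta\in(0,1)$.

Azar, Munos and Kappen [15] prove the following. Suppose $\mathcal P$ is replaced by its empirical estimate from $O(H^3\varepsilon^{-2}\ln(2|\mathcal S||\mathcal A|/\delta))$ independent samples per state-action pair. Then with probability at least $1-\delta$, the optimal Q function changes by at most $\varepsilon$ in every entry. This rate is minimax optimal.

### 2.2 Basics of $\alpha$-norms

We write $|\cdot|_\alpha$ for the coordinate $\ell_\alpha$ norm, $e_s$ for a standard basis vector, and $\operatorname{Ent}$ for Shannon entropy in nats. A vector is *$m$-sparse* if it has at most $m$ nonzero entries.

Let $q\ge2$ and $\alpha=q/(q-1)$. An *$\alpha$-norm* on $\mathbb R^n$ is a norm of the form $\|b\|=(\sum_i|z_i^\top b|^\alpha)^{1/\alpha}$ for finitely many vectors $z_i$.

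Independent centered real variables satisfy $\mathbb E|\sum_iY_i|^\alpha\le2\sum_i\mathbb E|Y_i|^\alpha$ [16]. Apply this to each linear form of an $\alpha$-norm. If $Y_1,\dots,Y_j$ are i.i.d. vectors with $\|Y_i-\mathbb EY_i\|\le u$, we get
$$\Big(\mathbb E\Big\|\frac1j\sum_{i=1}^jY_i-\mathbb EY_1\Big\|^\alpha\Big)^{1/\alpha}\le2u\,j^{-1/q}.\tag{1}$$

## 3 Communication in Federated Control

This section describes the communication model and the parameter that governs its cost.

### 3.1 General Problem Formulation

As in [1], the regions $\mathcal S_1,\dots,\mathcal S_N$ cover $\mathcal S$ and may overlap. Agent $k$ knows $\mathcal R(s,a)$ and $\mathcal P(\cdot|s,a)$ for $s\in\mathcal S_k$. In Theorem 5.3 it can only sample these transitions.

Each agent has a private link to a server and sees only that link. The parties share random coins, and local computation is free. The *cost of agent $k$* is the worst-case number of bits on its link, counting both directions. A protocol *succeeds* if every agent $k$ outputs $Q^\star$ on $\mathcal S_k\times\mathcal A$ with entrywise error at most $\varepsilon$.

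### 3.2 Boundaries in Federated Control

Let $O_k\subseteq\mathcal S\setminus\mathcal S_k$ contain every outside state that can be reached from $\mathcal S_k$ in one step. The regions and the sets $O_k$ form the *layout*, which is public. Define
$$\partial=\bigcup_kO_k,\qquad B_k=O_k\cup(\mathcal S_k\cap\partial),\qquad n=|\partial|,\qquad n_k=|B_k|,\qquad D=\sum_kn_k.$$
We call $B_k$ the *boundary* of region $k$. Leakage probabilities measure how often a trajectory leaves a region, whereas $n_k$ counts the places where it can cross.

An agent with an empty boundary can work alone, so we assume that all $n_k\ge1$. Then $n,N\le D$. Put
$$\Lambda=\ln\frac{8DH}{\varepsilon},\qquad K=\max\{K_0,D\Lambda\},\qquad \Gamma=\exp\big((\ln K)^{3/4}\ln\ln K\big).$$
Here $K_0$ is a sufficiently large absolute constant, and no implied constant depends on it. Note that $n+1\le K$ and $\Gamma^{O(1)}=K^{o(1)}$.

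## 4 FedB: Federated Boundary Protocol

In this section we remove the interior states, define the beliefs kept by the parties, and state the protocol.

### 4.1 The Boundary Problem

A *row* of agent $k$ is a triple $(s,r,p)$. Here $s\in B_k$ is its *head*, $p\in\mathbb R^\partial$ is nonnegative and supported on $B_k$, and
$$|p|_1\le\gamma,\qquad0\le r\le H(1-|p|_1).$$
In the *boundary problem*, each agent holds a finite set of rows, and each $s\in\partial$ heads at least one row. Agent $k$ must approximate on $B_k$ the solution of
$$v(s)=\max\{r+p^\top v:\ (s,r,p)\text{ is a row of some agent}\}.\tag{2}$$
The right side is a $\gamma$-contraction of $[0,H]^\partial$, so $v$ is unique and lies in this cube.

**Lemma 4.1 (Reduction to the boundary).** *A protocol that solves the boundary problem to accuracy $\varepsilon$ also solves federated control to accuracy $\varepsilon$, at the same cost.*

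This is the macro-action construction of [3, 4]. It creates exponentially many rows, so our bound must not depend on their number.

Each agent rounds $r$ and the entries of $p$ down to multiples of $\varepsilon/(4(n+1)H^2)$. This changes the right side of (2) by at most $\varepsilon/(4H)$, and so changes $v$ by at most $\varepsilon/4$. From now on the joint input $\omega$ lies in a finite set $\Omega$, and $v=v(\omega)$ is the solution for the rounded rows.

### 4.2 Beliefs and Sparse Rows

We use the following parameters:
$$q=\lceil(\ln K)^{1/4}\rceil,\qquad\alpha=\frac q{q-1},\qquad R=K^4,\qquad\sigma=\frac{\varepsilon}{8RH},$$
$$J=\lceil4K^{1/q^2}\ln(8K)\rceil,\qquad C=4J(2+2\ln K)^{q^2},\qquad m=(q^2+1)\big((32J)^q+J\big)+2,$$
$$\beta=\frac1{16C},\qquad\ell=\lceil(200/\beta)^q\rceil,\qquad\kappa=2(2R)^{2/q},$$
$$\eta=\frac1{1000\kappa},\qquad\xi=\frac\eta{16},\qquad\xi_0=\frac{\xi\beta^2}{24\kappa}.$$
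Taking logarithms shows that $C,m,\ell,\kappa$ and $1/\xi_0$ are all at most $\Gamma^{O(1)}$.

A *belief* is a distribution $\nu$ on $\Omega$. It defines a center $c_\nu=\mathbb E_\nu v$, an error $x=v-c_\nu$, and an $\alpha$-norm
$$\|b\|_\nu=\big(\mathbb E_\nu|b^\top x|^\alpha+\sigma^\alpha|b|_\alpha^\alpha\big)^{1/\alpha}.$$
The belief is *regular* if, everywhere on its support,
$$|b^\top x|\le R\big(\mathbb E_\nu|b^\top x|+\sigma|b|_2\big)\quad\text{for all }b.\tag{3}$$
In particular, a regular belief has $|b^\top x|\le2R\|b\|_\nu$.

**Lemma 4.2 (Trimming).** *Every belief becomes regular when conditioned on a suitable set of probability at least $1-K^{-2}$.*

We fix one such set for each belief. To *trim* a belief is to condition on this set.

Let $p$ be a nonnegative vector with $|p|_1\le1$. Consider finite sets $F$ of $m$-sparse vectors of the same kind, supported within the support of $p$, such that $p\in\operatorname{conv}F$. The *spread* $w(p)$ in a given norm is the least diameter of such a set. The minimum exists by Carathéodory's theorem and compactness.

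A *sketch* $\hat p$ is the average of $\ell$ independent draws from an optimal $F$, each with mean $p$. Call a vector *short* if it is $(\ell m+1)$-sparse. Thus $e_s-\hat p$ is short.

### 4.3 Federated Boundary Protocol

We first define FedB for a public prior on $\Omega$. The prior is removed in Theorem 5.1.

Link $k$ keeps a belief $\nu_k$, with center $c_k$, norm $\|\cdot\|_k$ and spread $w_k$. For a row $(s,r,p)$ of agent $k$, put
$$g=e_s-p,\qquad\lambda=\|g\|_k+\beta w_k(p)+100\sigma.$$
The row is *reportable* if
$$r-g^\top c_k\ge\eta\,(\lambda-2\|g\|_k).\tag{4}$$
So a row of large spread is reported only when $c_k$ violates it by a correspondingly large amount.

The server keeps a belief $\nu$, with center $c$ and norm $\|\cdot\|$. It *agrees* with link $k$ if every short $b$ supported on $B_k$ satisfies
$$|b^\top(c-c_k)|\le8\xi\|b\|_k,\qquad\|b\|\le2\|b\|_k,\qquad\|b\|\ge\tfrac12\|b\|_k.\tag{5}$$

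A run is *alive* as long as $\omega$ has belonged to the retained set of every trimming performed so far. No party needs to know whether the run is alive. The parties only compute distributions conditioned on that event.

**Algorithm 1: FedB.** All links start open. For $t=1,2,\dots$, perform one of the following steps.

1. **Poll.** If some link is open, let $k$ be the first one.
   - The server sends $t$ to agent $k$.
   - Both compute the law of $\omega$ given the history of link $k$ and given that the run is alive. They trim it and call the result $\nu_k$.
   - If the agent has no reportable row, it says so and the link closes.
   - Otherwise it takes its first reportable row and two independent sketches $\hat p,\hat p'$ for the norm $\|\cdot\|_k$. It sends the *report* $b=(e_s-\hat p)/\lambda$, $b'=(e_s-\hat p')/\lambda$.
2. **Check.** If all links are closed, the server computes the law of $\omega$ given the entire transcript and given that the run is alive. It trims this law and calls the result $\nu$.
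   - If the server agrees with every link, it sends each agent $k$ the entries of $c$ on $B_k$ to accuracy $\varepsilon/4$, and halts.
   - Otherwise it picks a link $k$ and a short $b$ supported on $B_k$ that violates (5), scaled so that $\|b\|_k=1$ and $b^\top(c-c_k)\ge0$. It sends agent $k$ a *correction*, consisting of $b$ and the index of the first inequality that $b$ violates. Link $k$ reopens.

Reports and corrections are transmitted with $\ell_1$ error at most $\xi_0/H$ per vector. The server aborts if a conditioning event has probability zero. It also aborts instead of polling link $k$ more than $2T_k\lceil\log_2(10N)\rceil+1$ times, where $T_k=n_k\Lambda\Gamma^{O(1)}$ is specified in Lemma 5.5.

***Remark*** 1: The time stamps make this definition non-circular. A link history ending in stamp $t$ describes an event about the first $t$ steps. Its conditional law is therefore determined by rules that have already been fixed.

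## 5 Analysis of FedB

We show that FedB is correct when it halts, bound the traffic on each link, and then state the complexity results. The proofs are in Appendices A–D.

### 5.1 Correctness of FedB

A single row may have a spread far larger than $\|e_s-p\|$. The next lemma shows that this cannot happen on average along a policy.

**Lemma 5.1 (Sparsification along a policy).** *Let $\|\cdot\|$ be any $\alpha$-norm on $\mathbb R^\partial$, with spread $w$. Let $P$ be a nonnegative matrix whose rows $p_s$ have sum at most $\gamma$. For $s_0\in\partial$, put $y^\top=e_{s_0}^\top(I-P)^{-1}$. Then*
$$\sum_sy_s\,w(p_s)\le C\Big(\|e_{s_0}\|+\sum_sy_s\|e_s-p_s\|\Big).$$

Rule (4) lets agents withhold violated rows of large spread. By Lemma 5.1, the slack that the same rule demands of the other rows makes up for them.

**Lemma 5.2 (Agreement implies accuracy).** *If FedB halts while the run is alive, then $\|v-c\|_\infty\le\varepsilon/4$.*

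### 5.2 Progress on a Link

Fix a link $k$, and let $u$ be the restriction of $v$ to $B_k$. Put
$$L=\lceil\log_2R\rceil,\qquad\sigma_0=\xi_0\sigma/2,\qquad\iota=\xi_0^2/(54^2L^3).$$

A *hierarchy* is a sequence of partitions $\mathcal G_0,\dots,\mathcal G_L$ of $\Omega$, each refining the next. We require that $\mathcal G_L$ is trivial and that $u$ has Euclidean diameter at most $\sigma_0$ on every cell of $\mathcal G_0$. For a belief $\nu$, let
$$x_j=u-\mathbb E_\nu[u|\mathcal G_j],\qquad\Sigma_j=\mathbb E_\nu x_jx_j^\top+\sigma_0^2I.$$
The potential of the link is
$$\Phi_k(\nu)=\min_{\text{hierarchies}}\ \sum_{j=0}^{L-1}\Big(2^j\operatorname{Ent}_\nu(\mathcal G_j)+\ln\det(\Sigma_j/\sigma_0^2)\Big).$$

Let $M$ be a finitely valued variable jointly distributed with $\omega\sim\nu$, and let $\nu_M$ be the posterior given $M$. The *gain* of $M$ is $\Delta=\Phi_k(\nu)-\mathbb E\,\Phi_k(\nu_M)$.

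**Lemma 5.3 (Basic properties of $\Phi_k$).** *There is a number $\bar\Phi_k=n_k\Lambda\Gamma^{O(1)}$ such that $0\le\Phi_k(\nu)\le\bar\Phi_k$ for every belief. For a hierarchy that is optimal for $\nu$,*
$$\Delta\ge\sum_{j<L}2^jI(M;\mathcal G_j)\ge0.$$

**Lemma 5.4 (Small gain implies decoupling).** *Let $\nu$ be regular and let $M$ have gain at most $\iota$. Let $b$ be a random vector supported on $B_k$ with $\|b\|_\nu\le2/\beta$. Suppose $M$ determines $b$ up to $\ell_1$ error $2\xi_0/H$. Let $x'$ be a copy of $x$ independent of everything else. Then*
$$|\mathbb E\,b^\top x|\le\xi,\qquad\big|\,\mathbb E|b^\top x|^\alpha-\mathbb E|b^\top x'|^\alpha\big|\le\xi.$$

***Remark*** 2: A posterior need not be log-concave, and its mean can be driven by rare events that carry little information. The weights $2^j$ give more credit for learning about such events.

Reports and corrections violate the conclusion of Lemma 5.4 whenever they are likely to occur. This bounds their number. Call a poll *live* if the run is alive after its trimming.

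**Lemma 5.5 (Number of polls).** *Let $T_k=\lceil2+\bar\Phi_k/\iota\rceil$. Condition on any history of link $k$ that ends in a poll, and on that poll being live. Then the expected number of live polls of link $k$ from this one onward is at most $T_k$.*

### 5.3 Communication and Sample Complexity

**Theorem 5.1 (Communication complexity of federated control).** *For every layout and all $\gamma,\varepsilon,\delta\in(0,1)$, there is a protocol that succeeds with probability at least $1-\delta$ on every MDP with that layout. Simultaneously for all $k$, the cost of agent $k$ is at most*
$$n_k\,\Lambda^2\,\Gamma^{O(1)}\ln(2/\delta)=n_k\,\Lambda^2\,(D\Lambda)^{o(1)}\ln(2/\delta).$$

***Remark*** 3: At accuracy $\varepsilon/(2H)$, the agents' greedy actions form an $\varepsilon$-optimal policy. This changes $\Lambda$ by at most a factor of two.

**Theorem 5.2 (Lower bound for every agent).** *Fix a layout with disjoint regions in which $|\mathcal S_k\setminus\partial|\ge|O_k|$ for all $k$. Let $p\in(0,1]$ and $\gamma_p=\gamma p/(1-\gamma+\gamma p)$. Suppose a protocol succeeds with probability at least $2/3$ on all MDPs with this layout and with leakage probabilities at most $p$. Then the cost of every agent $k$ is at least*
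$$\frac{n_k}2\log_2\frac{\gamma_pH}{3\varepsilon}-2.$$

***Remark*** 4: The number $\gamma_p$ is the contraction factor of FedQ in [1]. Suppose $\gamma_pH\ge100\varepsilon$ and $H/\varepsilon$ is polynomial in $D$. For these layouts, the two theorems then determine the optimal cost of agent $k$ as $n_k$ up to a factor $D^{o(1)}$, whatever the value of $p$.

**Theorem 5.3 (Sample complexity).** *Suppose agent $k$ knows the rewards on its region and has a generative model for its transitions. The conclusion of Theorem 5.1 still holds, with agent $k$ drawing*
$$O\Big(\frac{|\mathcal S_k||\mathcal A|}{(1-\gamma)^3\varepsilon^2}\ln\frac{2N|\mathcal S||\mathcal A|}\delta\Big)$$
*samples.*

***Remark*** 5: For disjoint regions these counts add up to the centralized minimax rate, up to logarithms. The corresponding bound for FedQ-SynQ [1] has $(1-\gamma)^{-5}$. That bound also gains a factor from overlaps between regions, which Theorem 5.3 does not exploit.

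## 6 Conclusion

In federated control, it suffices for an agent to draw samples in proportion to the size of its region and to exchange bits almost in proportion to the size of its boundary. The horizon enters the communication only through logarithms. The protocol uses many sequential steps, computes exact posteriors, and is made prior-free by a minimax argument. It is therefore not a practical algorithm, and we report no experiments. It remains open whether the same bound can be reached in polynomial time, in few rounds, or with polylogarithmic overhead.

## Appendix A: Sparsification along a Policy

Throughout this appendix, distances are taken in a fixed $\alpha$-norm.

**Lemma A.1 (Martingales with few outcomes).** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_J$ be generated by countable partitions. Let $Z$ take at most $K$ values, and let $f$ map these values to vectors. There are $\mathcal F_{j-1}$-measurable subspaces $W_j$ of dimension at most $(32J)^q$ such that*
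$$\sum_{j=1}^J\mathbb E\operatorname{dist}\big(\mathbb E[f(Z)|\mathcal F_j],W_j\big)\le(1+\ln K)\,\mathbb E\|f(Z)\|.$$

*Proof.* First suppose $\|f(Z)\|=1$ almost surely. Let $\pi_j$ be the law of $Z$ given $\mathcal F_j$, and let $\rho_j=\pi_j/\pi_{j-1}$. Then
$$\mathbb E[f(Z)|\mathcal F_j]=\sum_z\pi_{j-1}(z)\rho_j(z)f(z).$$
Split this sum according to whether $\rho_j(z)>8$.

The function $\rho\ln\rho-\rho+1$ is nonnegative, and it is at least $\rho$ when $\rho>8$. So the part with $\rho_j>8$ has expected norm at most
$$\mathbb E\,\mathrm{KL}(\pi_j\|\pi_{j-1})=\mathbb E\operatorname{Ent}(\pi_{j-1})-\mathbb E\operatorname{Ent}(\pi_j).$$
These quantities sum to at most $\ln K$.

For the other part, work on an atom of $\mathcal F_{j-1}$. Draw $(32J)^q$ auxiliary independent points $z_i\sim\pi_{j-1}$, and let $W_j$ be the span of the $f(z_i)$. Given $\mathcal F_j$, the vectors $\rho_j(z_i)\mathbf 1\{\rho_j(z_i)\le8\}f(z_i)$ are i.i.d. They lie in $W_j$, have norm at most $8$, and have this part as their mean. By (1), the expected distance of this part from $W_j$ is at most $32/(32J)=1/J$. On each atom, fix auxiliary points that achieve this bound. Summing over $j$ proves the special case.

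In general we may assume $\mathbb E\|f(Z)\|>0$. Let $\tilde{\mathbb P}$ have density $\|f(Z)\|/\mathbb E\|f(Z)\|$, and put $\tilde f=f/\|f\|$. With $h_j=\mathbb E[\|f(Z)\|\mid\mathcal F_j]$, we have
$$\mathbb E[f(Z)|\mathcal F_j]=h_j\,\tilde{\mathbb E}[\tilde f(Z)|\mathcal F_j].$$
Also $\mathbb E[h_jY]=\mathbb E\|f(Z)\|\cdot\tilde{\mathbb E}Y$ for nonnegative $\mathcal F_j$-measurable $Y$. Distance to a subspace is homogeneous, so the special case under $\tilde{\mathbb P}$ gives the claim. ∎

For a vector-valued map $\phi$ and a distribution $\mu$ on its domain, define
$$\operatorname{err}_d(\mu)=\inf_{\dim W\le d}\ \sum_z\mu(z)\operatorname{dist}(\phi(z),W).$$

**Lemma A.2 (Transitions have low rank on average).** *Let $P$ be a stochastic matrix on a set $U$ of at most $K$ states, with rows $P_s$ and a stationary measure $y\ge0$. For every vector-valued $\phi$ on $U$,*
$$\sum_sy_s\operatorname{err}_{m-2}(P_s)\le\frac C2\sum_sy_s\|\phi(s)-P_s\phi\|.$$

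*Proof.* The measure $y$ is supported on closed communicating classes, so we may assume that $P$ is irreducible. Put $\chi(s)=\phi(s)-P_s\phi$ and
$$\mathcal E_d(U)=\sum_sy_s\operatorname{err}_d(P_s),\qquad\mathcal D(U)=\sum_sy_s\|\chi(s)\|.$$

For nonempty $U'\subseteq U$, let $\tau=\min\{t\ge1:X_t\in U'\}$. The chain watched only on $U'$ is irreducible and has stationary measure $y|_{U'}$. Define $\mathcal E_d(U')$ and $\mathcal D(U')$ from that chain.

Decomposing a stationary path at its last visit to $U'$ gives
$$y_z=\sum_{s\in U'}y_s\sum_{t\ge0}\mathbb P_s(X_t=z,\ t<\tau).\tag{6}$$
Optional stopping gives $\phi(s)-\mathbb E_s\phi(X_\tau)=\mathbb E_s\sum_{t<\tau}\chi(X_t)$. Together with (6), this shows $\mathcal D(U')\le\mathcal D(U)$.

Let $\theta=K^{-1/q^2}$ and $d_0=(32J)^q+J$. We claim that if $|U|>J$, some nonempty $U'$ with $|U'|\le\theta|U|$ satisfies, for every $d$,
$$\mathcal E_{d+d_0}(U)\le(2+2\ln K)\,\mathcal E_d(U')+2J\,\mathcal D(U).\tag{7}$$

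**Choosing $U'$.** Keep each state independently with probability $\theta/4$. Then $|U'|>\theta|U|$ has probability at most $1/4$.

For $z\in U$, run the time-reversed chain from $z$ and list its first $J$ distinct states, including $z$. Let $\pi_z$ be the probability, given $U'$, that the list misses $U'$. Then $\mathbb E\pi_z=(1-\theta/4)^J\le1/(8K)$. By Markov's inequality and a union bound, the probability that some $\pi_z$ exceeds $1/2$ is at most $1/4$. Fix $U'$ with $|U'|\le\theta|U|$ and all $\pi_z\le1/2$. It is necessarily nonempty.

Start the chain at $s\in U'$. Let $t_j$ be the smaller of $\tau$ and the first time at which $j+1$ distinct states have been seen. Thus $t_0=0$. In (6), the terms with $t<t_J$ contribute exactly $y_z(1-\pi_z)\ge y_z/2$. Hence
$$\tfrac12\mathcal E_{d+d_0}(U)\le\sum_{s\in U'}y_s\,\mathbb E_s\sum_{t<t_J}\operatorname{err}_{d+d_0}(P_{X_t}).\tag{8}$$

**Bounding one excursion.** Fix $s\in U'$ and a subspace $W$ of dimension at most $d$. Let $f(z)$ be $\phi(z)$ minus a nearest point of $W$. Apply Lemma A.1 with $Z=X_\tau$ and with $\mathcal F_j$ generated by the path up to time $t_j$. Set
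$$W_j'=W+W_j+\operatorname{span}\{\phi(X_t):t\le t_{j-1}\}.$$
This subspace has dimension at most $d+d_0$ and is known at time $t_{j-1}$. On the event $t_{j-1}\le t<t_j$, we therefore have
$$\operatorname{err}_{d+d_0}(P_{X_t})\le\mathbb E_s[\operatorname{dist}(\phi(X_{t+1}),W_j')\mid X_0,\dots,X_t].$$
If $t+1<t_j$, then $X_{t+1}$ was already seen by time $t_{j-1}$, and this distance is zero. Summing over $t$ and $j$ gives
$$\mathbb E_s\sum_{t<t_J}\operatorname{err}_{d+d_0}(P_{X_t})\le\sum_{j=1}^J\mathbb E_s\operatorname{dist}(\phi(X_{t_j}),W_j').$$

By optional stopping,
$$\phi(X_{t_j})=\mathbb E_s[\phi(X_\tau)|\mathcal F_j]+\mathbb E_s\Big[\sum_{t_j\le t<\tau}\chi(X_t)\Big|\mathcal F_j\Big].$$
The first term differs from $\mathbb E_s[f(X_\tau)|\mathcal F_j]$ by an element of $W$. So the preceding sum of distances is at most
$$(1+\ln K)\,\mathbb E_s\operatorname{dist}(\phi(X_\tau),W)+J\,\mathbb E_s\sum_{t<\tau}\|\chi(X_t)\|.$$
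Take the infimum over $W$ separately for each $s$, substitute in (8), and use (6). This proves (7).

**Iterating.** After at most $q^2$ reductions, at most $J$ states remain, and then $\mathcal E_J=0$. The dimension used is at most $J+q^2d_0\le m-2$. The accumulated coefficient of $\mathcal D(U)$ is at most $2J\sum_{i<q^2}(2+2\ln K)^i\le C/2$. ∎

*Proof of Lemma 5.1.* Add a state $0$. Send the missing mass of each row to $0$, and let $0$ move to $s_0$. Write $\bar p_s$ for the completed rows. The measure $y$, extended by $y_0=1$, is stationary. Put $\phi(s)=e_s$ and $\phi(0)=0$. Lemma A.2 gives
$$\sum_{s\in\partial}y_s\operatorname{err}_{m-2}(\bar p_s)\le\frac C2\Big(\|e_{s_0}\|+\sum_{s\in\partial}y_s\|e_s-p_s\|\Big).$$

It remains to prove $w(p_s)\le2\operatorname{err}_{m-2}(\bar p_s)$. Given $W$ of dimension at most $m-2$, write $\phi(z)=h_z+f_z$, where $h_z$ is a nearest point of $W$. Consider the distributions $\mu$ on the support of $\bar p_s$ that satisfy
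$$\sum_z\mu(z)h_z=\sum_z\bar p_s(z)h_z,\qquad\sum_z\mu(z)\|f_z\|=\sum_z\bar p_s(z)\|f_z\|.$$
They form a polytope that contains $\bar p_s$ and is cut from the nonnegative orthant by at most $m$ equations. Its vertices are therefore $m$-sparse.

Let $F$ consist of the images $\sum_z\mu(z)\phi(z)$ of the vertices. Then $p_s\in\operatorname{conv}F$. The $h$ terms cancel in differences, so $F$ has diameter at most $2\sum_z\bar p_s(z)\|f_z\|$. Take the infimum over $W$. ∎

## Appendix B: Properties of Beliefs

We use two elementary facts. First, if $t^2\le at+b^2$ with $a,b\ge0$, then $t\le a+b$. Second, if $0\preceq G\prec\Sigma$ and $b\ne0$, then
$$\ln\det\Sigma-\ln\det(\Sigma-G)\ge\operatorname{tr}(\Sigma^{-1}G)\ge\frac{b^\top Gb}{b^\top\Sigma b}.\tag{9}$$

*Proof of Lemma 4.2.* For a subset $E$ of the support of $\nu$, let $c_E=\mathbb E[v|E]$ and
$$\Sigma(E)=\mathbb E\big[(v-c_E)(v-c_E)^\top\mathbf 1_E\big]+\sigma^2I,$$
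with $\Sigma(\emptyset)=\sigma^2I$. Choose $E$ to minimize $\ln\det\Sigma(E)+R\,\nu(E^c)$. Comparison with the whole support gives
$$R\,\nu(E^c)\le n\ln(1+nH^2/\sigma^2)=O(K\ln K).$$
Thus $\nu(E^c)\le K^{-2}$.

Let $\omega\in E$ and $x=v(\omega)-c_E$. Recentering at the mean can only decrease a second-moment matrix, so
$$\Sigma(E\setminus\{\omega\})\preceq\Sigma(E)-\nu(\omega)xx^\top.$$
Minimality and (9) give $x^\top\Sigma(E)^{-1}x\le R$. By Cauchy–Schwarz, $t=\max_E|b^\top x|$ satisfies
$$t^2\le R\,b^\top\Sigma(E)b\le R\big(t\,\mathbb E[|b^\top x|\mid E]+\sigma^2|b|_2^2\big).$$
This implies (3). ∎

*Proof of Lemma 5.3.* Every term of $\Phi_k$ is nonnegative. For the upper bound, let $\mathcal G_0$ record the cell of $u$ in a grid of side $\sigma_0/\sqrt{n_k}$, and let the other partitions be trivial. The entropy and each of the $L$ log-determinants are then $O(n_k\Lambda\ln K)$.

For the gain, use the optimal hierarchy of $\nu$ for every $\nu_M$. The expected entropy of $\mathcal G_j$ falls by $I(M;\mathcal G_j)$. Conditioning on $M$ as well as on $\mathcal G_j$ reduces the expected residual covariance, so $\mathbb E\,\Sigma_j(\nu_M)\preceq\Sigma_j(\nu)$. Since $\ln\det$ is concave and increasing, the expected log-determinants do not rise. ∎

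*Proof of Lemma 5.4.* Fix an optimal hierarchy for $\nu$, and restrict all vectors to $B_k$. Recall that $L$ is large because $K\ge K_0$.

**Tails in a fixed direction.** Let $h\neq0$ be a fixed vector with $\mathbb E|h^\top x|\le2$ and $|h|_2\le2/\sigma$. Put $Z_j=h^\top x_j$. Then $\mathbb E|Z_j|\le4$. We claim that for $0\le j\le L$ and $t>0$,
$$\mathbb P(|Z_j|\ge t)\le2e\exp\big(-t^2/(18L2^j)^2\big).\tag{10}$$
For $j=L$ this follows from regularity, which gives $|Z_L|\le4R\le4\cdot2^L$.

Let $j<L$, and suppose the event $\{Z_j\ge t\}$ has probability $\pi>0$. Refine $\mathcal G_0,\dots,\mathcal G_j$ by this event. The result is again a hierarchy. Its entropy terms rise by at most $2^{j+1}\pi\ln(e/\pi)$, and no $\Sigma_i$ increases.

On each new cell inside the event, the mean of $Z_j$ is at least $t$. So $h^\top\Sigma_jh$ falls by at least $\pi t^2$. Write $a^2=2^{j+1}h^\top\Sigma_jh$. Minimality and (9) give $t^2\le a^2\ln(e/\pi)$. The same argument applies to $-h$, so
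$$\mathbb P(|Z_j|\ge t)\le2e\,e^{-t^2/a^2}.$$

To bound $a$, split the second moment of $Z_j$ at $La$ and use $\sigma_0|h|_2\le1$:
$$2^{-j-1}a^2=\mathbb EZ_j^2+\sigma_0^2|h|_2^2\le4La+2e(L^2+1)e^{-L^2}a^2+1.$$
The middle term on the right is at most $2^{-j-2}a^2$. Hence $a^2\le16L2^ja+2^{j+2}$, and so $a\le18L2^j$. This proves (10).

For $j<L$, put $Y_j=|Z_{j+1}-Z_j|/(54L2^j)$. The difference $Z_{j+1}-Z_j$ is a difference of two conditional expectations of $h^\top x$, so $\mathbb EY_j\le4/(54L2^j)$. By (10), $\mathbb P(Y_j\ge t)\le4e\,e^{-t^2}$. Splitting at $Y_j=L$ gives
$$\mathbb E\big[Y_j^2e^{Y_j/L}\big]\le eL\,\mathbb EY_j+4e\sum_{i\ge L}(i+1)^2e^{i+1-i^2}\le2^{-j}.\tag{11}$$
This bound also holds for $h=0$.

**Chaining.** Put $\bar b=\beta b/2$, so that $\|\bar b\|_\nu\le1$. There is a function $h=h(M)$ with $|h-\bar b|_1\le\xi_0/H$. Every value of $h$ satisfies the two bounds assumed above.

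Let $\psi$ be $1$-Lipschitz, and define
$$F_j=\psi\big(h^\top\mathbb E[x|\mathcal G_j]\big)-\psi\big(h^\top\mathbb E[x|\mathcal G_{j+1}]\big).$$
This is a function of $M$ and of the cell of $\mathcal G_j$. Let $\mathbb P_j$ be the joint law of this pair and $\mathbb Q_j$ the product of its marginals. Their relative entropy is $I_j=I(M;\mathcal G_j)$.

For $G=\pm F_j/(54L2^j)$ we have $|G|\le Y_j$. Under $\mathbb Q_j$, inequality (11) applies for each value of $M$. The variational inequality for relative entropy gives, for $0<t\le1/L$,
$$t\,\mathbb E_{\mathbb P_j}G\le I_j+\ln\mathbb E_{\mathbb Q_j}e^{tG}\le I_j+t\,\mathbb E_{\mathbb Q_j}G+t^22^{-j}.$$
The last step uses $e^z\le1+z+z^2e^{|z|}$. Take $t=\xi_0/(54L^2)$. By Lemma 5.3,
$$\sum_{j<L}|\mathbb E_{\mathbb P_j}F_j-\mathbb E_{\mathbb Q_j}F_j|\le54L(\iota/t+Lt)=2\xi_0.$$

The $F_j$ telescope to $\psi(h^\top\mathbb E[x|\mathcal G_0])-\psi(0)$. Moreover $|h^\top x_0|\le\xi_0$ and $|(h-\bar b)^\top x|\le\xi_0$ pointwise, and the same holds for the independent copy. Therefore
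$$|\mathbb E\psi(\bar b^\top x)-\mathbb E\psi(\bar b^\top x')|\le6\xi_0.$$

Apply this to $\psi(z)=z$ and to $\psi(z)=\min\{|z|,2R\}^\alpha/\kappa$. The second function is $1$-Lipschitz because $\alpha-1\le2/q$, and its truncation is inactive by regularity. Rescaling to $b$ bounds both errors by $6\xi_0\kappa(2/\beta)^2=\xi$. ∎

## Appendix C: Correctness and Progress of FedB

*Proof of Lemma 5.2.* Consider any $\omega$ in the support of the server's final belief $\nu$. All links are closed, so no row of $\omega$ is reportable.

Take a row of agent $k$ and put $t=\|g\|_k+\beta w_k(p)$. The short random vector $\hat g=e_s-\hat p$ has mean $g$, and (1) gives $\mathbb E\|\hat g\|_k\le t$. Averaging (5) over $\hat g$ gives
$$|g^\top(c-c_k)|\le\eta t/2,\qquad\|g\|\le2t.$$
Differences of $m$-sparse vectors are short. So (5) also gives $w_k(p)\le2w(p)$, where $w$ is the spread in the server's norm.

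The failure of (4) says that $r-g^\top c_k<\eta(2\beta w_k(p)+100\sigma-t)$. Combining these bounds,
$$r-g^\top c\le\frac\eta4\Big(\frac{w(p)}C-\|g\|\Big)+100\eta\sigma.\tag{12}$$

For each $s$, choose a row $(s,r_s,p_s)$ that attains the maximum in (2). Fix $s_0$, and let $y$ be as in Lemma 5.1 for these rows. Then $\sum_sy_s\le H$. By (12) and Lemma 5.1,
$$x(s_0)=\sum_sy_s\big(r_s-(e_s-p_s)^\top c\big)\le\frac\eta4\|e_{s_0}\|+100\eta\sigma H.$$
The right side does not depend on $\omega$, and $\mathbb E_\nu x(s_0)=0$. Hence
$$\mathbb E_\nu|x(s_0)|\le\frac\eta2\|e_{s_0}\|+200\eta\sigma H.$$

Put $z=\mathbb E_\nu|x(s_0)|+\sigma$. Regularity gives $|x(s_0)|\le Rz$, so $\|e_{s_0}\|\le R^{1/q}z\le\kappa z$. It follows that $z\le z/2000+\sigma+\sigma H/5$, and so $z\le2\sigma H$.

Thus $|x(s_0)|\le2R\sigma H=\varepsilon/4$ throughout the support of $\nu$. The input of a run that is alive belongs to this support. ∎

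*Proof of Lemma 5.5.* For a history $h$ of link $k$ ending in a poll, let $E_h$ be the event that $h$ occurs and that this poll is live. Given $E_h$, the input has the regular law $\nu_k$ computed at that poll. Denote this law by $\nu_h$, and put $x=v-c_k$.

Work conditionally on $E_h$, and define the outcome $M$ of the poll as follows. If the agent reports, $M$ is the transmitted report. Otherwise $M$ is the next correction on link $k$, provided one is sent while the run is alive. In all other cases $M=\bot$.

We claim that
$$\Delta\le\iota\quad\Longrightarrow\quad\mathbb P(M\ne\bot)\le\tfrac12.\tag{13}$$
Assume $\Delta\le\iota$. We show that reports, and each of the three kinds of correction, have probability at most $1/8$. In each case we apply Lemma 5.4 to vectors that are set to zero outside the case considered.

**Reports.** Suppose a report has probability greater than $1/8$. Let $\mathbb E'$ denote expectation given a report. The vectors $b$ and $b-b'$ have norm at most $2/\beta$. So the conclusions of Lemma 5.4 hold for both under $\mathbb E'$, with error $8\xi$.

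Put $\bar g=g/\lambda$ and $z=\bar g^\top x$. Then $\|\bar g\|_k\le1$. Every row satisfies $g^\top v\ge r$, so (4) gives
$$z\ge\eta(1-2\|\bar g\|_k)\ge-\eta.$$
Given $\omega$, the vectors $b,b'$ are independent with mean $\bar g$. Therefore $\mathbb E'z=\mathbb E'b^\top x\le8\xi=\eta/2$. It follows that
$$\mathbb E'\|\bar g\|_k\ge\tfrac14,\qquad\mathbb E'|z|\le3\eta.$$

Since $\lambda\ge100\sigma$, we have $\sigma|\bar g|_\alpha\le1/50$. Jensen's inequality gives
$$\mathbb E'|b^\top x'|^\alpha\ge\mathbb E'|\bar g^\top x'|^\alpha\ge\tfrac1{16}-\tfrac1{50}>0.04.$$

On the other hand, (1) and the choice of $\ell$ give $\mathbb E'\|b-b'\|_k^\alpha\le0.01$. Regularity gives $|z|\le2R$, so $|z|^\alpha\le\kappa|z|/2$. By Jensen's inequality in $b'$ and by Lemma 5.4 for $b-b'$,
$$\mathbb E'|b^\top x|^\alpha\le2\,\mathbb E'|z|^\alpha+2\,\mathbb E'|(b-b')^\top x|^\alpha\le3\kappa\eta+2(0.01+8\xi)<0.03.$$
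The two moments of $b$ differ by more than $8\xi$. This contradicts Lemma 5.4.

**Corrections.** Condition further on the full transcript at the time of the correction, and on the run being alive after that check's trimming. This event is contained in $E_h$. Given it, $b$ is fixed and $\omega$ has the server's law $\nu$.

For a correction of the first kind, $\mathbb E_\nu b^\top x=b^\top(c-c_k)>8\xi$. Averaging over transcripts and applying Lemma 5.4 shows that this kind has probability at most $1/8$.

For the other two kinds, $|b^\top(c-c_k)|\le8\xi$. By the triangle inequality,
$$a=\big(\mathbb E_\nu|b^\top(v-c_k)|^\alpha+\sigma^\alpha|b|_\alpha^\alpha\big)^{1/\alpha}$$
is within $8\xi$ of $\|b\|$. Thus $a\ge3/2$ for the second kind, and $a\le3/4$ for the third. Since $\|b\|_k=1$,
$$\mathbb E_\nu|b^\top x|^\alpha-\mathbb E|b^\top x'|^\alpha=a^\alpha-1.$$
This is at least $1/2$ for the second kind and at most $-1/4$ for the third. By Lemma 5.4, each has probability at most $4\xi\le1/8$. This proves (13).

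**Counting.** Let $Y(h)$ be the expectation in the statement. We prove
$$Y(h)\le2+\Phi_k(\nu_h)/\iota$$
by backward induction over histories, which have bounded length.

Let $h'$ range over the extensions of $h$ to the next poll, and put $\pi_{h'}=\mathbb P(E_{h'}|E_h)$. The events $E_{h'}$ are disjoint, and each determines a value $M\ne\bot$. They can therefore be completed to a partition that refines $M$. By Lemma 5.3,
$$\sum_{h'}\pi_{h'}\Phi_k(\nu_{h'})\le\Phi_k(\nu_h)-\Delta.$$
The induction hypothesis now gives
$$Y(h)=1+\sum_{h'}\pi_{h'}Y(h')\le1+2\,\mathbb P(M\ne\bot)+\frac{\Phi_k(\nu_h)-\Delta}\iota.$$
If $\Delta>\iota$, this is at most $2+\Phi_k(\nu_h)/\iota$. Otherwise the same bound follows from (13). ∎

## Appendix D: Communication and Sample Complexity

*Proof of Lemma 4.1.* Take $s\in\mathcal S_k\cap\partial$ and a deterministic stationary policy on $\mathcal S_k$. Run it from $s$ until the first time $\tau\ge1$ at which the state is in $\partial$, allowing $\tau=\infty$. Any step out of $\mathcal S_k$ lands in $\partial$, so agent $k$ can compute
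$$r=\mathbb E\sum_{t<\tau}\gamma^t\mathcal R(s_t,a_t),\qquad p(s')=\mathbb E\big[\gamma^\tau\mathbf 1\{\tau<\infty,\ s_\tau=s'\}\big].$$
The triple $(s,r,p)$ is a row of agent $k$. Give the agent all such rows.

Iterating the Bellman inequality up to $\tau$ gives $V^\star(s)\ge r+p^\top V^\star$, with equality for the restriction of an optimal policy. So $V^\star$ restricted to $\partial$ solves (2).

Given $\varepsilon$-accurate values on $O_k$, agent $k$ solves its local MDP with these terminal values, as in [1]. With exact terminal values the solution would be $Q^\star$. The largest error $\epsilon_k$ on $\mathcal S_k\times\mathcal A$ therefore satisfies $\epsilon_k\le\gamma\max\{\epsilon_k,\varepsilon\}$. Hence $\epsilon_k\le\varepsilon$. ∎

*Proof of Theorem 5.1.* Fix a prior and run FedB. Put $j=\lceil\log_2(10N)\rceil$.

**Success probability.** By Lemma 5.5 and Markov's inequality, any live poll of link $k$ is followed by $2T_k$ more with conditional probability at most $1/2$. So link $k$ has $2T_kj+1$ live polls with probability at most $2^{-j}$. By a union bound, the run aborts while alive with probability at most $1/10$.

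Every check except the last is followed by a poll. The number of steps is thus at most $D\Lambda\Gamma^{O(1)}\le K^2/10$. By Lemma 4.2, the run ceases to be alive at any given step with probability at most $K^{-2}$. Hence it halts alive with probability at least $4/5$.

In that case Lemma 5.2 applies. Adding the rounding of the input and of the output, every boundary value has error at most $3\varepsilon/4$.

**Cost.** Link $k$ has at most $n_k\Lambda\Gamma^{O(1)}$ polls. Each involves a time stamp, a constant number of flags, and at most two short vectors. These vectors have entries at most $1/\sigma$ in magnitude. At the stated precision, each takes $O(\ell m\Lambda\ln K)=\Lambda\Gamma^{O(1)}$ bits. The final message takes $O(n_k\Lambda)$ bits. So the cost of agent $k$ is at most $n_k\Lambda^2\Gamma^{O(1)}$ on every input, and this budget does not depend on the prior.

**Removing the prior.** Fixing the coins gives, for every prior, a deterministic protocol within these budgets that succeeds with probability at least $4/5$. Identify each deterministic protocol within the budgets with the subset of $\Omega$ on which it succeeds. This defines a finite zero-sum game.

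By the minimax theorem, some distribution over these protocols succeeds with probability at least $4/5$ on every input. The parties sample from it using their shared coins. They repeat this $O(\ln(2/\delta))$ times and take entrywise medians. Lemma 4.1 completes the proof. ∎

*Proof of Theorem 5.2.* Let all actions behave identically. Make each $s\in\partial$ absorbing, with a reward $r_s\in[0,1]$ that is a multiple of $3\varepsilon/(\gamma_pH)$. There are $G\ge\gamma_pH/(3\varepsilon)$ choices for each reward.

For every $k$ and every $s\in O_k$, assign to $s$ a separate state of $\mathcal S_k\setminus\partial$. This state has reward zero, moves to $s$ with probability $p$, and otherwise stays. Its value is $\gamma_pHr_s$, so an $\varepsilon$-accurate output determines $r_s$. All remaining states are absorbing with reward zero.

Suppose agent $k$ has cost $c$. Choose the rewards on $O_k$ uniformly and fix all others. For fixed coins, the output of agent $k$ is determined by the transcript of its link, which has at most $2^{c+1}$ values. Hence $2^{c+1}\ge\frac23G^{|O_k|}$.

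Next choose the rewards on $\mathcal S_k\cap\partial$ uniformly and fix all others. Each of these rewards is recovered by some other agent. For fixed coins, the outputs of the other agents are determined by the transcript of link $k$. Hence $2^{c+1}\ge\frac23G^{|\mathcal S_k\cap\partial|}$.

One of the two exponents is at least $n_k/2$, which gives the bound. ∎

*Proof of Theorem 5.3.* We first make the regions disjoint. For each state $s'$, fix an agent $k(s')$ whose region contains it. Form an MDP on the pairs $(k,s)$ with $s\in\mathcal S_k$, with rewards inherited from $s$. A transition from $(k,s)$ toward $s'$ goes to $(k,s')$ if $s'\in\mathcal S_k$, and to $(k(s'),s')$ otherwise.

The function $((k,s),a)\mapsto Q^\star(s,a)$ satisfies the Bellman equation of this MDP, so it is its optimal Q function. The new regions are disjoint, there are at most $N|\mathcal S|$ states, and no boundary has grown.

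Each agent draws the stated number of samples, divided equally among its state-action pairs. By the result of [15] stated in Section 2.1, the empirical MDP has an optimal Q function within $\varepsilon/2$ of the true one, with probability at least $1-\delta/2$.

The empirical MDP obeys the same layout, and each agent knows its own part of it exactly. Apply Theorem 5.1 to it with accuracy $\varepsilon/2$ and failure probability $\delta/2$. ∎
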